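\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Range}{\mathrm{Range}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf The Computational Cost of Projecting onto\\ Random Generative Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence guarantees for inverse problems with generative priors often assume an oracle that projects onto the range of the network. ReLU networks with random weights are the standard candidates for having such an oracle. We determine how accurately their projections can be computed. Consider a sufficiently wide Gaussian network of fixed depth with latent dimension $k$, whose narrowest layer is the first and has width $n_1$. For unit-norm targets within distance $\sigma$ of the range, the smallest error in squared distance attainable in polynomial time is $\sigma^4+\sigma^2k/n_1$ up to polylogarithmic factors, assuming the nonuniform exponential time hypothesis. Specifically, (a) back-propagation attains this error, and (b) doing better is hard for \emph{almost every} choice of weights, even after unlimited preprocessing of the network. In particular, the assumed oracle has no efficient implementation for these networks. The same law governs least-squares estimation from compressive Gaussian measurements.
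\end{abstract}

\section{INTRODUCTION}

\subsection{Motivation}

A generative prior models an unknown signal as an output of a neural network $G:\R^k\to\R^n$. Given a measurement matrix $A\in\R^{m\times n}$ and data $y\in\R^m$, Bora et al.~\cite{bora} estimate the signal by solving
\begin{equation}\label{eq:opt}
\OPT(y)=\min_{z\in\R^k} f_y(z),\qquad f_y(z)=\norm{y-AG(z)}^2 .
\end{equation}
When $A=I$, this is Euclidean projection onto $\Range(G)$.

Hegde~\cite{hegde} showed that many linear and nonlinear inverse problems reduce to this special case. His algorithms converge linearly when given an \emph{$\varepsilon$-approximate projection oracle}, that is, a routine that solves the projection problem to additive error $\varepsilon$ for every target. He notes that this assumption may be very strong. He points to networks with random weights~\cite{hv,heckel} as a setting where gradient descent can make projection tractable, and he proposes the landscape of the projection problem as a subject for further study.

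Existing work does not tell us what accuracy is possible for these networks. The algorithmic results recover a planted signal up to the noise level. For a target at distance $\sigma$ from the range, this gives $\varepsilon=O(\sigma^2)$, which is as large as the optimum itself. The NP-hardness results build a network to encode the hard instance, so they say nothing about a typical network that is fixed in advance.

\subsection{Contributions}

We answer this question for Gaussian ReLU networks of any fixed depth. Let $n_1$ be the width of the first layer, which we take to be the narrowest. The answer is the quantity
\begin{equation}\label{eq:law}
\mathcal E(\sigma)=\sigma^4+\sigma^2\,\frac{k}{n_1}.
\end{equation}

First, we analyze gradient descent in the latent space with unit step size and a linear initialization. Simultaneously for all unit-norm targets within distance $\sigma$ of the range, it converges linearly to additive error $\mathcal E(\sigma)$, up to logarithmic factors. Thus its approximation ratio is $1+\widetilde O(\sigma^2+k/n_1)$, where earlier analyses of deep networks give a constant. This is \textbf{Contribution I} (Theorem~\ref{thm:upper}).

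Our main result is that no efficient method does substantially better. We give a reduction that receives a random network and an arbitrary 3SAT formula, and encodes the formula \emph{in the target alone}. If $n_1\ge k^{1+\Omega(1)}$, improving on $\mathcal E(\sigma)$ by a factor $k^{\Omega(1)}$ is NP-hard for almost all weights. Under the nonuniform exponential time hypothesis (ETH), a polylogarithmic ratio $n_1/k$ suffices, and even a fixed polylogarithmic improvement is ruled out. These statements hold for every $\sigma$ between $2^{-k}$ and $1$. They apply to any polynomial-size circuit tailored to $G$, such as a trained projector network. This is \textbf{Contribution II} (Theorem~\ref{thm:lower} and Corollary~\ref{cor:hard}).

Both results also hold for \eqref{eq:opt} with a Gaussian matrix $A$. Once $m/k$ is large enough, the attainable accuracy does not depend on $m$.

\subsection{Techniques}

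The following calculation explains \eqref{eq:law}. Moving a unit latent vector by $\delta$ switches at most a fraction of roughly $\delta+k/n_1$ of the neurons. The Jacobian therefore changes by roughly $\sqrt{\delta+k/n_1}$. A residual of norm $\sigma$ turns this into a gradient error of $\sigma\sqrt{\delta+k/n_1}$. The restoring force of the quadratic loss is $\delta$, and it dominates this error until $\delta^2\approx\mathcal E(\sigma)$.

For the lower bound we show that the remaining landscape can be programmed. The reduction cannot choose the weights. Through $y$, however, it can choose a base point, and a coefficient for each first-layer neuron that is close to switching there. We use one construction for each term of \eqref{eq:law}.

For the term $\sigma^4$, we take the many neurons whose pre-activations lie in a thin slab around zero. We weight them so that their sum approximates a quartic optimization problem that detects cliques.

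Very close to the range, the slab holds too few neurons. We then place the base point exactly on the switching hyperplanes of two sets of neurons. The first set acts as binary variables. The second imposes approximate linear constraints. We select it by rejection sampling, so that the constraints induce a prescribed MAX-CUT interaction among the variables. This gives the term $\sigma^2k/n_1$.

\section{BACKGROUND AND RELATED WORK}

\subsection{Projection oracles}

Projected gradient descent with a generative prior was analyzed by Shah and Hegde~\cite{shah} for linear measurements, and by Hegde~\cite{hegde} for general losses and sparse model mismatch. Later work retains the oracle~\cite{shah21,liuhan}, or trains a second network and assumes that it is an approximate projector~\cite{raj}. Our lower bound covers both forms of the assumption.

\subsection{Random generative networks}

Hand and Voroninski~\cite{hv} showed that \eqref{eq:opt} has a favorable landscape for expansive Gaussian networks and noiseless data. Convergent algorithms that tolerate noise appear in~\cite{heckel,huang}, and the width requirements were weakened in~\cite{drz,plugin,cocola}. For arbitrary noise, these results bound the recovery error by a multiple of the noise norm. Our algorithm is not new: its initialization is the transposed network used in~\cite{alm,plugin}, and its iteration is standard. What is new is the comparison with the exact minimizer, at a scale below the noise level.

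\subsection{Hardness of inversion}

Inverting a ReLU network with worst-case weights is NP-hard~\cite{lei}; see~\cite{wurm} for related completeness results. Hardness that survives preprocessing is known for decoding~\cite{brucknaor} and for constraint satisfaction~\cite{feigejozeph}. There the fixed object is specially designed, whereas ours is random. Two of our devices have well-known precedents: Hermite expansions of random features~\cite{dfs}, and rejection sampling in reductions~\cite{bbh}.

\subsection{Regression with a single ReLU}

At depth one, projection is least-squares fitting of a single ReLU, with the rows of the weight matrix as examples and the target as labels. Gradient descent solves the noiseless Gaussian case~\cite{soltanolkotabi}. For arbitrary labels, Diakonikolas et al.~\cite{dgkks} give a constant-factor algorithm, and an approximation scheme that treats a slab around the switching hyperplane separately. The problem is NP-hard for worst-case examples~\cite{gkmr}.

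The lower bounds closest to ours are those for Gaussian examples, due to Goel, Karmalkar and Klivans~\cite{gkk} and to Diakonikolas, Kane and Ren~\cite{dkr}. They assume the hardness of noisy sparse parities or of learning with errors, and their labels are far from every ReLU. We start from worst-case 3SAT, allow any fixed depth, and obtain the dependence on $\sigma$ together with a matching algorithm.

\section{MAIN ALGORITHM AND ANALYSIS}

We write $\norm{\cdot}$ for the Euclidean and operator norms, and $t_+=\max\{t,0\}$. The depth $d\ge1$ and an exponent $b>1$ are fixed. The positive constants $c,C$, and those hidden in $O(\cdot)$, depend only on $d$ and $b$ and may change between occurrences. We take $k$ sufficiently large. ``With high probability'' means with probability $1-o(1)$ as $k\to\infty$.

\subsection{Definitions and assumptions}

\begin{definition}[Random network]
Let $n_0=k$ and $k\le n_1\le n_j\le k^b$ for $1\le j\le d$, with $n_d=n$. The matrices $W_j\in\R^{n_j\times n_{j-1}}$ have independent $\mathcal N(0,2/n_j)$ entries. Set
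\[
G_0(z)=z,\qquad G_j(z)=(W_jG_{j-1}(z))_+,\qquad G=G_d .
\]
The matrix $A$ is either the identity, with $m=n$, or has independent $\mathcal N(0,1/m)$ entries, with $m\le k^b$. We write $H=AG$.
\end{definition}

Let $D_j(z)$ be the diagonal $0/1$ matrix that marks the strictly positive entries of $W_jG_{j-1}(z)$. We treat $A$ as a final linear layer, so that $W_{d+1}=A$, $D_{d+1}(z)=I$ and $G_{d+1}=H$. Put
\[
J_j(z)=D_j(z)W_j\cdots D_1(z)W_1,\qquad \Lambda_j=W_j\cdots W_1,
\]
with $J_0=\Lambda_0=I$, and abbreviate $J=J_{d+1}$ and $\Lambda=\Lambda_{d+1}$. Then $G_j(z)=J_j(z)z$ for every $z$.

\begin{definition}[Targets near the range]
For $0<\sigma\le1$, let
\[
\mathcal T_\sigma=\{y\in\R^m:\ \tfrac12\le\norm y\le2,\ \OPT(y)\le\sigma^2\}.
\]
\end{definition}

We use the parameters
\[
L=\log k,\qquad \nu=k/n_1,\qquad \chi=L^2\sqrt{k/\min\{n_1,m\}} .
\]
\emph{Throughout, we assume that $\chi$ is at most a sufficiently small constant.} Equivalently, $\min\{n_1,m\}\ge Ck\log^4k$.

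Let $h(\delta)=\delta\log(3/\delta)$ on $[0,1]$, and $h(\delta)=\log3$ for $\delta>1$. This function is concave and nondecreasing, with $h(0)=0$. Define
\[
\omega(\delta)=\sqrt{h(\delta)}+L^2\sqrt\nu,\qquad r(\rho)=\rho^2\log(3/\rho)+\rho L^2\sqrt\nu .
\]
Note that $\omega(0)\le\chi$. For $\rho,\eta\in(0,1]$ and $\delta\ge0$,
\begin{equation}\label{eq:young}
\rho\,\omega(\delta)\le\eta\delta+Cr(\rho)/\eta,\qquad r(\rho)^2\le CL^4\mathcal E(\rho).
\end{equation}
For the first inequality, use $h(\delta)\le2\delta\log(3/\rho)$ and the AM--GM inequality if $\delta\ge\rho^2$, and use monotonicity otherwise. The second follows from $h(\rho)\le CL(\rho+\nu)$.

We rely on two standard concentration results.
\begin{itemize}
\item[(T1)] Let $Z$ be a $p\times q$ standard Gaussian matrix. With probability at least $1-2e^{-t^2/2}$, every unit vector $v$ satisfies $\bigl|\norm{Zv}-\sqrt p\bigr|\le\sqrt q+t$~\cite{ds}.
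\item[(T2)] Let $\widehat P$ be the empirical measure of $p\ge2$ independent samples from $P$. Consider a class of sets of VC dimension $q\ge1$, and put $\gamma=(q\log p+t)/p$. With probability at least $1-e^{-t}$, every set $S$ in the class satisfies $|\widehat P(S)-P(S)|\le C\sqrt\gamma$ and $\widehat P(S)\le2P(S)+C\gamma$~\cite{bbl}.
\end{itemize}

\subsection{Local geometry of a random network}

Both contributions use the next two lemmas. The first is a quantitative relative of the weight distribution conditions in~\cite{hv,cocola}.

\begin{lemma}\label{lem:layer}
Fix $j\le d+1$ and write $W=W_j$. Let $\mathcal V$ be a family, independent of $W$, of at most $k^{Ck}$ subspaces of $\R^{n_{j-1}}$, each of dimension at most $4k$. Let $D_u$ mark the positive entries of $Wu$ if $j\le d$, and let $D_u=I$ if $j=d+1$. With high probability, for all $V\in\mathcal V$ and all $u,u',v,v'\in V$ with $u\ne0$:
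\begin{itemize}
\item[(i)] $\norm{Wv}\le C\norm v$;
\item[(ii)] $|\ip{D_uWv}{D_uWv'}-\ip v{v'}|\le C\chi\norm v\norm{v'}$;
\item[(iii)] $\norm{(D_u-D_{u'})Wv}\le C\omega(\delta)\norm v$ whenever $\norm{u-u'}\le\delta\norm u$.
\end{itemize}
\end{lemma}

\begin{proof}
For $j=d+1$, the claims are trivial if $A=I$. If $A$ is Gaussian, they follow from (T1) with $t^2=CkL$, a union bound, and polarization.

Let $j\le d$ and $p=n_j$, and write the rows of $W$ as $\sqrt{2/p}\,w_i$. There are at most $e^{ph(i/p)}$ sets of $i$ rows. Hence (T1) and a union bound give
\begin{equation}\label{eq:rows}
\norm{W_Sv}^2\le C\bigl(h(|S|/p)+\nu L\bigr)\norm v^2
\end{equation}
for every set $S$ of rows and every $v\in V\in\mathcal V$. Taking all rows proves (i).

Next apply (T2), with $t=CkL$, to Boolean combinations of three half-spaces with normals in $V$. This class has VC dimension $O(k)$, and we can take a union bound over $V$.

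In (iii), the set of $w$ for which exactly one of $\ip wu$ and $\ip w{u'}$ is positive has Gaussian measure at most $\delta$. It therefore contains a fraction at most $2\delta+C\nu L$ of the rows. Now (iii) follows from \eqref{eq:rows} and the concavity of $h$.

For (ii), by polarization we may take $v=v'$ of unit norm. Then
\[
\norm{D_uWv}^2=\frac2p\sum_i\mathbf 1[\ip{w_i}u>0]\,\ip{w_i}v^2,
\]
which has mean $1$ by symmetry. Truncate the squares at $M=4bL$; this changes the mean by $O(1/p)$. A truncated summand is the integral over $t\in[0,M]$ of the indicator of $\{\ip wu>0,\ \ip wv^2>t\}$. So the truncated average is within $CM\sqrt{\nu L}$ of its mean. By (T2), truncation affects a fraction at most $C\nu L$ of the rows, and by \eqref{eq:rows} these rows contribute at most $C\nu L^2$. The total error is $O(L^2\sqrt\nu)$.
\end{proof}

\begin{lemma}\label{lem:geom}
With high probability, the following hold for all $j\le d+1$, all $z\ne0$ and all $z'$.
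\begin{itemize}
\item[(a)] $\norm{J_j(z)^TJ_j(z)-I}\le C\chi$.
\item[(b)] If $\norm{z'-z}\le\delta\norm z$, then $\norm{J_j(z')-J_j(z)}\le C\omega(\delta)$ and
\[
\norm{G_j(z')-G_j(z)-J_j(z)(z'-z)}\le C\omega(\delta)\norm{z'-z}.
\]
\item[(c)] $\norm\Lambda\le C$ and $\norm{\Lambda^TH(z)-z}\le C\chi\norm z$.
\item[(d)] If $\norm{H(z')-H(z)}\le c\norm z$, then $\norm{z'-z}\le2\norm{H(z')-H(z)}$.
\end{itemize}
\end{lemma}

\begin{proof}
Once $D_1(z),\dots,D_{j-1}(z)$ are fixed, the pre-activations of layer $j$ are linear forms in $z$. By Sauer's lemma they give at most $(n_j+1)^k$ values of $D_j(z)$. Hence each $J_j$ takes at most $k^{Ck}$ values. We apply Lemma~\ref{lem:layer} to layer $j$ with the subspaces
\begin{equation}\label{eq:family}
\Range(J_{j-1}(z))+\Range(J_{j-1}(z'))+\Range(\Lambda_{j-1}),\qquad z,z'\in\R^k,
\end{equation}
which depend only on earlier layers.

Part (a) follows by induction from (ii), with $u=G_{j-1}(z)$. In particular, $\norm{G_j(z)}\ge\norm z/2$. Every line segment splits into finitely many intervals on which $J_j$ is constant, so $G_j$ is also $2$-Lipschitz. For (b), write
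\[
J_j(z')-J_j(z)=D_j(z')W_j\bigl(J_{j-1}(z')-J_{j-1}(z)\bigr)+\bigl(D_j(z')-D_j(z)\bigr)W_jJ_{j-1}(z).
\]
Bound the first term by (i) and induction, and the second by (iii) with $4\delta$ in place of $\delta$. Integrating along the segment from $z$ to $z'$ gives the second claim in (b).

For (c), part (i) gives $\norm{\Lambda_j}\le C$. Part (ii) gives
\[
\ip{\Lambda_jv}{G_j(z)}=\ip{\Lambda_{j-1}v}{G_{j-1}(z)}+O(\chi\norm v\norm z)
\]
for all $v\in\R^k$, and we sum over $j$.

For (d), part (a) shows that $\norm{z'}\le C\norm z$. Then (c) gives $\norm{z'-z}\le\delta\norm z$ with $\delta=C(c+\chi)$. By (a) and (b), $\norm{H(z')-H(z)}\ge(1-C\chi-C\omega(\delta))\norm{z'-z}$. The factor is at least $1/2$ when $c$ and $\chi$ are small.
\end{proof}

By (a), $f_y$ is coercive, so the minimum in \eqref{eq:opt} is attained.

\subsection{Contribution I: The accuracy of back-propagation}

\begin{algorithm}[t]
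\caption{\textsc{Latent Gradient Descent}}\label{alg:gd}
\begin{algorithmic}[1]
\State \textbf{Inputs:} $y$, $A$, $W_1,\dots,W_d$, $T$; \textbf{Output:} $\widehat z$
\State $z_0\leftarrow\Lambda^Ty$
\For{$t=0,\dots,T-1$}
\State $z_{t+1}\leftarrow z_t+J(z_t)^T\bigl(y-H(z_t)\bigr)$
\EndFor
\State $\widehat z\leftarrow$ whichever of $z_T$ and $0$ has the smaller value of $f_y$
\end{algorithmic}
\end{algorithm}

Each iteration of Alg.~\ref{alg:gd} costs one forward and one backward pass through the network.

\begin{theorem}\label{thm:upper}
With high probability, the following holds for all $y\ne0$ and all $T$. If $\sigma=\sqrt{\OPT(y)}/\norm y$, then the output of Alg.~\ref{alg:gd} satisfies
\[
f_y(\widehat z)-\OPT(y)\le C\norm y^2\Bigl(\sigma^4\log^2\frac3\sigma+\sigma^2\,\frac{k\log^4k}{n_1}+4^{-T}\Bigr).
\]
\end{theorem}

\begin{proof}
We work on the event of Lemma~\ref{lem:geom}. If $\sigma$ exceeds a small constant, the claim follows from $f_y(\widehat z)\le f_y(0)=\norm y^2$. Otherwise let $z^*$ be a minimizer, whose norm is comparable to $\norm y$ by (a). The algorithm is positively homogeneous, so we may assume $\norm{z^*}=1$. Put
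\[
\xi=y-H(z^*),\qquad \rho=\norm\xi\le2\sigma,\qquad \delta_t=\norm{z_t-z^*}.
\]

For a unit vector $v$ and $\eta>0$, optimality and (b) give
\[
0\le f_y(z^*+\eta v)-f_y(z^*)\le-2\eta\ip\xi{J(z^*)v}+C\eta\rho\,\omega(\eta)+C\eta^2 .
\]
Dividing by $\eta$ and letting $\eta\to0$, we obtain
\begin{equation}\label{eq:stat}
\norm{J(z^*)^T\xi}\le C\rho\,\omega(0).
\end{equation}

The iteration can be written as
\[
z_{t+1}-z^*=(z_t-z^*)-J(z_t)^T\bigl(H(z_t)-H(z^*)\bigr)+J(z_t)^T\xi .
\]
Apply (a) and (b) at $z^*$, together with \eqref{eq:stat}. This yields
\[
\delta_{t+1}\le C\bigl(\chi+\omega(\delta_t)\bigr)\delta_t+C\rho\,\omega(\delta_t).
\]
While $\delta_t$ is below a small constant $\bar\delta$, the first term is at most $\delta_t/4$. By \eqref{eq:young}, the second is at most $\delta_t/4+Cr(\rho)$. By (c), $\delta_0\le C(\chi+\rho)$. So for small $\chi$ and $\rho$, all $\delta_t$ stay below $\bar\delta$, and
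\begin{equation}\label{eq:radius}
\delta_T\le2^{-T}+Cr(\rho).
\end{equation}
Finally, (b), \eqref{eq:stat} and \eqref{eq:young} give
\begin{align*}
f_y(z_T)-f_y(z^*)&=\norm{H(z_T)-H(z^*)}^2-2\ip\xi{H(z_T)-H(z^*)}\\
&\le C\delta_T^2+C\rho\,\omega(\delta_T)\delta_T\\
&\le C\bigl(\delta_T^2+r(\rho)^2\bigr).
\end{align*}
Since $r(\rho)\le4r(\sigma)$, the theorem follows from \eqref{eq:radius}.
\end{proof}

Combining the theorem with \eqref{eq:young} gives a restricted form of the oracle of~\cite{hegde}.

\begin{corollary}\label{cor:upper}
With high probability, $O(\log(2/\sigma))$ iterations of Alg.~\ref{alg:gd} solve \eqref{eq:opt} to additive error $C\mathcal E(\sigma)\log^4k$ for every $y\in\mathcal T_\sigma$.
\end{corollary}

\subsection{Contribution II: Hardness for almost every network}

We now show that Corollary~\ref{cor:upper} is nearly the best possible.

\begin{theorem}\label{thm:lower}
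There are an absolute constant $a$ and a randomized polynomial-time reduction with the following property. Its inputs are the weights, the matrix $A$, a number $\sigma\in[2^{-k},1]$, and a 3SAT formula with $s$ clauses, where
\[
Q:=(s\log k)^a\le\min\{k,\ n_1/k,\ m/k\}.
\]
It outputs a target $y$ and a threshold $\tau^*$. For every fixed formula, with high probability over the weights, $A$ and the coins of the reduction, we have $y\in\mathcal T_\sigma$ and
\begin{align*}
\OPT(y)&\le\tau^*-\mathcal E(\sigma)/Q&&\text{if the formula is satisfiable,}\\
\OPT(y)&\ge\tau^*+\mathcal E(\sigma)/Q&&\text{otherwise.}
\end{align*}
The failure probability tends to zero uniformly in the formula and in $\sigma$.
\end{theorem}

By standard reductions~\cite{karp,gjs}, the formula is equivalent both to an instance of CLIQUE and to an instance of unweighted MAX-CUT. After adding isolated vertices, both graphs have $N$ vertices, where $L\le N\le(sL)^{c_0}$ for an absolute constant $c_0$. We take $a=1000c_0$, so that
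\begin{equation}\label{eq:N}
L\le N,\qquad N^{1000}\le Q\le\min\{k,\ n_1/k,\ m/k\}.
\end{equation}
In particular $N\to\infty$, and a factor of $N$ absorbs any constant. We have not optimized the exponents. Fix the scale
\[
\rho=\sigma N^{-210}.
\]
We first encode the instance in the first layer, and then carry the encoding to the output. Write the rows of $W_1$ as $\sqrt{2/n_1}\,w_i$, with $w_i\sim\mathcal N(0,I_k)$.

\begin{definition}[Gadget]\label{def:gadget}
Let $\bar z,v\in\R^k$, $g\in\R^{n_1}$ and $\tau\in\R$, with $\norm{\bar z}=1$, $\norm g\le\rho$ and $\norm v\le\chi\rho$. Put
\[
\psi(\Delta)=\ip g{G_1(\bar z+\Delta)-G_1(\bar z)}+\ip v\Delta .
\]
These data form a gadget with gap $\Gamma$ for a decision instance if the following holds.
\begin{itemize}
\item If the answer is yes, then $2\psi(\Delta)-(1+N^{-20})\norm\Delta^2\ge\tau+\Gamma$ for some $\norm\Delta\le\rho$.
\item If the answer is no, then $2\psi(\Delta)-(1-N^{-20})\norm\Delta^2\le\tau$ for all $\norm\Delta\le1$.
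\end{itemize}
\end{definition}

\begin{lemma}[Neurons in a slab]\label{lem:slab}
Suppose that $\rho^2\ge N^{50}\nu$. From $W_1$ and a CLIQUE instance on $N$ vertices, one can compute in polynomial time data that with high probability form a gadget with gap $\rho^4N^{-47}$.
\end{lemma}

\begin{proof}
The instance asks whether a graph with edge set $E$ has a clique of size $q$, where $2\le q\le N$. Let $\bar z$ be the last coordinate vector. Split $w_i=(w_i',\gamma_i)$ and $\Delta=(\Delta',\Delta_k)$ accordingly. For $w\in\R^{k-1}$ define
\[
P(w)=-\sqrt{2\pi}\Bigl(\theta+\sum_{\{j,l\}\in E}(w(j)^2-1)(w(l)^2-1)\Bigr),\qquad
\theta=\frac12\Bigl(1-\frac1{q-1}\Bigr).
\]
Let $\phi(u)=\E[P(w)\ip wu_+]$ for standard Gaussian $w$. This function is positively homogeneous of degree one.

For a unit vector $u$ and $\gamma=\ip wu$, the generating function of the Hermite polynomials gives
\[
\E\bigl[(w(j)^2-1)(w(l)^2-1)\mid\gamma\bigr]=u_j^2u_l^2\,(\gamma^4-6\gamma^2+3).
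\]
Also $\E\gamma_+=1/\sqrt{2\pi}$ and $\E[(\gamma^4-6\gamma^2+3)\gamma_+]=-1/\sqrt{2\pi}$. Therefore
\[
\phi(u)=\sum_{\{j,l\}\in E}u_j^2u_l^2-\theta\qquad\text{for }\norm u=1 .
\]
By the Motzkin--Straus theorem~\cite{ms}, the maximum of the sum over unit vectors is $\frac12(1-1/q^*)$, where $q^*$ is the clique number. If the answer is no, then $\phi\le0$ everywhere. If it is yes, then some unit vector $u^*$ has $\phi(u^*)\ge1/(2q(q-1))\ge N^{-2}/2$.

Set $\lambda=\rho^2N^{-21}$, $\beta=\lambda N^{-10}$ and $S=\{i:|\gamma_i|\le\beta\}$. Take $v=0$ and
\[
g_i=\frac{\lambda\sqrt{n_1/2}}{|S|}\,P(w_i')\,\mathbf 1[i\in S].
\]
The hypothesis gives $\beta n_1\ge kN^{19}$, so $|S|\ge\beta n_1/2$ with high probability. The variable $P_{\max}=\max_i|P(w_i')|$ satisfies $(\E P_{\max}^2)^{1/2}\le CN^2L^2\le CN^4$. Hence $P_{\max}\le N^5$ with high probability, and then $\norm g^2\le\lambda^2N^{10}/\beta\le\rho^2$.

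The vectors $w_i'$ are independent of $S$. Condition on $S$, and let $\zeta_i$ be independent random signs. Symmetrization and the contraction principle~\cite{lt}, followed by Cauchy--Schwarz, give
\[
\E\sup_{\norm u\le1}\Bigl|\frac1{|S|}\sum_{i\in S}P(w_i')\ip{w_i'}u_+-\phi(u)\Bigr|
\le\frac4{|S|}\,\E\Bigl[P_{\max}\Bigl\lVert\sum_{i\in S}\zeta_iw_i'\Bigr\rVert\Bigr]
\le CN^4\sqrt{\frac k{|S|}} .
\]
By Markov's inequality, the supremum is at most $N^{-3}$ with high probability.

For $i\in S$ and $\norm\Delta\le1$, the difference $\ip{w_i}{\bar z+\Delta}_+-\ip{w_i}{\bar z}_+$ is within $3\beta$ of $\ip{w_i'}{\Delta'}_+$. Consequently,
\[
|\psi(\Delta)-\lambda\phi(\Delta')|\le\lambda N^{-3}\norm\Delta+3\lambda^2N^{-5}.
\]
Take $\tau=7\lambda^2N^{-5}$. If the answer is no, then for $\norm\Delta\le1$,
\[
2\psi(\Delta)-\tfrac12\norm\Delta^2\le2\lambda^2N^{-6}+6\lambda^2N^{-5}\le\tau .
\]
If the answer is yes, choose $\Delta=(\tfrac14\lambda N^{-2}u^*,0)$, which has norm at most $\rho$. Then
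\[
2\psi(\Delta)-2\norm\Delta^2\ge\tfrac18\lambda^2N^{-4}-7\lambda^2N^{-5}\ge\tau+\lambda^2N^{-5}.
\]
Since $\lambda^2N^{-5}=\rho^4N^{-47}$, this proves the lemma.
\end{proof}

The second gadget places no lower bound on $\rho$.

\begin{lemma}[Neurons at their switching points]\label{lem:vertex}
From $W_1$ and a MAX-CUT instance on $N$ vertices, one can compute in randomized polynomial time data that with high probability form a gadget with gap $\rho^2\nu N^{-41}$.
\end{lemma}

\begin{proof}
Let $E$ be the edge set and $q^*$ the size of a maximum cut. The instance asks whether $q^*\ge q$. Put
\[
k_1=N\lfloor kN^{-37}\rfloor,\qquad k_2=\lfloor kN^{-12}\rfloor,\qquad \kappa=k_2/k .
\]
By \eqref{eq:N}, $k_1/k=(1-o(1))N^{-36}$ and $\kappa=(1-o(1))N^{-12}$.

\emph{Step 1: choosing the neurons.} Let $X$ have rows $w_i/\sqrt k$ for $i\le k_1$. By (T1), with high probability,
\begin{equation}\label{eq:X}
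\norm{XX^T-I}=O(N^{-18}).
\end{equation}
Split these rows into $N$ groups $S_1,\dots,S_N$ of equal size, and define
\[
x_j=\sqrt{N/k_1}\,X^T\mathbf 1_{S_j},\qquad B=N^{-3}\sum_{\{j,l\}\in E}(x_j-x_l)(x_j-x_l)^T .
\]
Then $B\succeq0$ and $\operatorname{tr}B\le2/N$.

Examine the next $2k_2$ vectors $w_i$, and accept each independently with probability
\[
\exp\bigl(-\tfrac12w_i^T\bigl((I-B)^{-1}-I\bigr)w_i\bigr).
\]
Given $X$, the acceptance rate is $\det(I-B)^{1/2}\ge(1-2/N)^{1/2}$, and accepted vectors are independent with law $\mathcal N(0,I-B)$. With high probability at least $k_2$ are accepted. Let $Y$ have the first $k_2$ of them, divided by $\sqrt k$, as its rows. Thus $Y=k^{-1/2}Z(I-B)^{1/2}$, where $Z$ is standard Gaussian and independent of $X$.

The following hold with high probability, for all $u$ in the row space of $X$ and all sets $S$ of at most $k_1$ rows of $Y$:
\begin{align}
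\norm{YY^T-I}&=O(N^{-6}),\label{eq:Y1}\\
\norm{Yu}^2&=\kappa\bigl(u^T(I-B)u+O(N^{-12})\norm u^2\bigr),\label{eq:Y2}\\
\norm{Y_Su}^2&\le C(k_1L/k)\norm u^2=O(N^{-35})\norm u^2.\label{eq:Y3}
\end{align}
For \eqref{eq:Y1}, (T1) gives $\norm{ZZ^T/k-I}=O(\sqrt\kappa)$, and the positive semidefinite correction $ZBZ^T/k$ has expected trace at most $2\kappa/N$. The other two estimates are (T1) on a fixed subspace of dimension $k_1$, with a union bound over $S$ in the case of \eqref{eq:Y3}.

\emph{Step 2: the induced interaction.} Let $\Pi$ be the orthogonal projection onto $\ker Y$. For $\zeta\in\{\pm1\}^{k_1}$, put $u=X^T\zeta$, and let $\mu_j$ be the mean of $\zeta$ on $S_j$. By \eqref{eq:X},
\[
\norm u^2=k_1\bigl(1+O(N^{-18})\bigr),\qquad \ip{x_j}u=\sqrt{k_1}\bigl(\mu_j/\sqrt N+O(N^{-18})\bigr).
\]
We have $\norm{\Pi u}^2=\norm u^2-(Yu)^T(YY^T)^{-1}Yu$. So \eqref{eq:Y1} and \eqref{eq:Y2} give
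\begin{equation}\label{eq:Pi}
\norm{\Pi u}^2=k_1\Bigl(1-\kappa+\kappa N^{-4}\sum_{\{j,l\}\in E}(\mu_j-\mu_l)^2+O(N^{-18})\Bigr),
\end{equation}
uniformly in $\zeta$. The sum is convex in $\mu\in[-1,1]^N$, and every vertex of this cube arises from some $\zeta$. Its maximum over $\zeta$ is therefore $4q^*$.

\emph{Step 3: enforcing the constraints by a penalty.} We claim that
\begin{equation}\label{eq:Phi}
\Phi:=\max_\Delta\bigl(2\norm{X\Delta}_1-2\norm{Y\Delta}_1-\norm\Delta^2\bigr)
=k_1\bigl(1-\kappa+4\kappa N^{-4}q^*+O(N^{-18})\bigr).
\end{equation}
The choice $\Delta=\Pi X^T\zeta$ shows that $\Phi\ge\norm{\Pi X^T\zeta}^2$ for every $\zeta$. With \eqref{eq:Pi}, this proves the lower bound.

For the upper bound, fix $\Delta$ and choose $\zeta$ so that $u=X^T\zeta$ satisfies $\ip u\Delta=\norm{X\Delta}_1$. Let $\alpha=(YY^T)^{-1}Yu$, and let $\alpha'$ be $Yu$ with its entries clipped to $[-1,1]$. Since $\norm{Y\Delta}_1\ge\ip{\alpha'}{Y\Delta}$, the expression being maximized is at most
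\[
\norm{u-Y^T\alpha'}^2=\norm{\Pi u}^2+\norm{Y^T(\alpha-\alpha')}^2 .
\]
By \eqref{eq:Y2}, $\norm{Yu}^2\le2\kappa k_1$, so at most $k_1$ entries are clipped. Then \eqref{eq:Y3} gives $\norm{Yu-\alpha'}^2=O(k_1N^{-35})$. Also \eqref{eq:Y1} gives $\norm{\alpha-Yu}^2=O(k_1N^{-24})$ and $\norm Y\le2$. The last term in the display is thus $O(k_1N^{-24})$, which proves \eqref{eq:Phi}.

\emph{Step 4: the gadget.} Choose $\bar z$ uniformly from the unit sphere of $\ker X\cap\ker Y$. Let $t=\rho\sqrt{\nu/(4k_2)}$. Set $g_i=t\sqrt{2/\nu}$ on the neurons forming $X$, $g_i=-t\sqrt{2/\nu}$ on those forming $Y$, and $g_i=0$ elsewhere. Set $v=t(Y^T\mathbf 1-X^T\mathbf 1)$. Then $\norm g\le\rho$ and $\norm v\le C\rho\sqrt\nu\le\chi\rho$.

The selected neurons have pre-activation zero at $\bar z$, and their rows in $W_1$ are those of $\sqrt{2\nu}\,X$ and $\sqrt{2\nu}\,Y$. Since $|x|=2x_+-x$, we have exactly
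\[
\psi(\Delta)=t\bigl(\norm{X\Delta}_1-\norm{Y\Delta}_1\bigr).
\]
By homogeneity, the maximum of $2\psi(\Delta)-(1\pm N^{-20})\norm\Delta^2$ equals $t^2\Phi/(1\pm N^{-20})$. It is attained at a point of norm at most $2t\sqrt\Phi\le\rho$.

In \eqref{eq:Phi}, the coefficient of $q^*$ has order $N^{-16}$, while the errors are $O(N^{-18})$. So Definition~\ref{def:gadget} holds with
\[
\tau=t^2k_1\bigl(1-\kappa+4\kappa N^{-4}(q-\tfrac34)\bigr)
\]
and with gap $2t^2k_1\kappa N^{-4}=\rho^2\nu k_1/(2kN^4)\ge\rho^2\nu N^{-41}$.
\end{proof}

It remains to pass through the later layers. Their nonlinearity can be as large as that of the first layer, so it cannot simply be neglected. We choose a residual that is almost orthogonal to it.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use Lemma~\ref{lem:slab} if $\rho^2\ge N^{50}\nu$, and Lemma~\ref{lem:vertex} otherwise. In both cases we obtain, with high probability, a gadget $(\bar z,g,v,\tau)$ with gap
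\[
\Gamma=N^{-92}\mathcal E(\rho).
\]
The gadget is independent of $W_2,\dots,W_{d+1}$. Below, $D_j$, $J_j$ and $J$ without an argument are evaluated at $\bar z$.

\emph{The target.} Define $g_1=g$, and $g_j=D_jW_jg_{j-1}$ for $2\le j\le d+1$. The vector $g_{j-1}$ is independent of $W_j$. We may therefore apply Lemma~\ref{lem:layer} to the subspaces \eqref{eq:family}, each enlarged by $g_{j-1}$. We work on that event and on the event of Lemma~\ref{lem:geom}. Part (ii) gives
\[
\norm{g_j}\le2\rho,\qquad \norm{J^Tg_{d+1}-J_1^Tg}\le C\chi\rho .
\]
Let $\xi=g_{d+1}+Jv'$, where $v'$ is determined by the linear system
\begin{equation}\label{eq:linear}
J^T\xi=J_1^Tg+v .
\end{equation}
By (a), $\norm{v'}\le C\chi\rho$, and so $\norm\xi\le3\rho$. The reduction outputs
\[
y=H(\bar z)+\xi,\qquad \tau^*=\norm\xi^2-\tau-\Gamma/2 .
\]
We have $\norm y=1+o(1)$ and $\OPT(y)\le9\rho^2$. Hence $y\in\mathcal T_\sigma$.

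\emph{The nonlinear remainders.} Let $z=\bar z+\Delta$ with $\delta=\norm\Delta\le12\rho$, and put $R_j=G_j(z)-J_jz$. By (b), $\norm{R_j}\le C\omega(\delta)\delta$. For $j\ge2$,
\[
R_j=D_jW_jR_{j-1}+R_j',\qquad R_j'=\bigl(D_j(z)-D_j\bigr)W_jG_{j-1}(z).
\]
The vectors $G_{j-1}(\bar z)$, $G_{j-1}(z)$, $R_{j-1}$ and $g_{j-1}$ all lie in one of the enlarged subspaces. By (ii),
\[
\ip{g_j}{D_jW_jR_{j-1}}=\ip{g_{j-1}}{R_{j-1}}+O\bigl(\chi\rho\,\omega(\delta)\delta\bigr).
\]
By (i), $\norm{R_j'}\le\norm{R_j}+C\norm{R_{j-1}}\le C\omega(\delta)\delta$. Moreover, $R_j'$ is supported on the neurons that switch between $\bar z$ and $z$. By (iii), the restriction of $g_j$ to those neurons has norm at most $C\rho\,\omega(\delta)$. Thus $|\ip{g_j}{R_j'}|\le C\rho\,\omega(\delta)^2\delta$. Summing over $j$ and including the term $Jv'$, we obtain
\begin{equation}\label{eq:transfer}
\ip\xi{R_{d+1}}=\ip g{R_1}+O\bigl((\chi+\omega(\delta))\,\rho\,\omega(\delta)\delta\bigr).
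\end{equation}

\emph{The objective.} We have
\[
H(z)-H(\bar z)=J\Delta+R_{d+1},\qquad \psi(\Delta)=\ip{J_1^Tg+v}\Delta+\ip g{R_1}.
\]
By (a) and (b), $\norm{H(z)-H(\bar z)}^2=(1+O(\chi+\omega(\delta)))\delta^2$. Together with \eqref{eq:linear}, \eqref{eq:transfer} and \eqref{eq:young}, this gives
\begin{align}
\bigl|f_y(z)-\norm\xi^2-\delta^2+2\psi(\Delta)\bigr|
&\le C\bigl(\chi+\omega(12\rho)\bigr)\bigl(\delta^2+L^4\mathcal E(\rho)\bigr)\nonumber\\
&\le N^{-20}\delta^2+\Gamma/4.\label{eq:model}
\end{align}
In the last step we used $\chi+\omega(12\rho)\le N^{-104}$, which follows from \eqref{eq:N} and $\rho\le N^{-210}$.

If the formula is satisfiable, insert into \eqref{eq:model} the vector $\Delta$ supplied by the gadget. This gives
\[
\OPT(y)\le\norm\xi^2-\tau-\tfrac34\Gamma=\tau^*-\Gamma/4 .
\]
If it is unsatisfiable, let $z$ be a global minimizer. Then $\norm{H(z)-H(\bar z)}\le2\norm\xi\le6\rho$, so $\norm{z-\bar z}\le12\rho$ by (d). Hence \eqref{eq:model} applies, and
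\[
\OPT(y)\ge\norm\xi^2-\tau-\tfrac14\Gamma=\tau^*+\Gamma/4 .
\]
Finally, $\mathcal E(\rho)\ge N^{-840}\mathcal E(\sigma)$. Therefore $\Gamma/4\ge N^{-1000}\mathcal E(\sigma)\ge\mathcal E(\sigma)/Q$.
\end{proof}

\begin{remark}[Finite precision]\label{rem:bits}
The reduction uses elementary functions, well-conditioned linear systems, and polynomially many comparisons. The comparisons are the slab tests, the acceptance tests, and the signs of the pre-activations at $\bar z$ that are not zero by construction. With high probability each has margin at least $2^{-k}$, by anti-concentration. For the first layer in Lemma~\ref{lem:vertex}, this uses the random choice of $\bar z$: the selected rows are among the first $k/2$, so with high probability every other $w_i$ is at distance at least $1$ from their span. The gap is at least $2^{-5k}$, and $\sqrt{\OPT(y)}$ is $1$-Lipschitz in $y$. Hence polynomially many bits of the weights suffice, and $y$ may be rounded to $k^2$ binary places.
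\end{remark}

Say that a circuit is a \emph{$(\sigma,\varepsilon)$-estimator} for $(G,A)$ if it outputs $\OPT(y)$ to within $\varepsilon$ for every such rounded target $y\in\mathcal T_\sigma$. Any approximate solver for \eqref{eq:opt} yields an estimator, by evaluating the objective at its output.

\begin{corollary}\label{cor:hard}
Let the dimensions, $\sigma\in[2^{-k},1]$ and $\varepsilon$ be functions of $k$. Suppose that for all large $k$, with probability bounded away from zero, the pair $(G,A)$ has a $(\sigma,\varepsilon)$-estimator of size $k^{O(1)}$. The circuit may depend on $(G,A)$ in any way.
\begin{itemize}
\item[(1)] If $\min\{n_1,m\}\ge k^{1+\eta}$ and $\varepsilon\le k^{-\eta}\mathcal E(\sigma)$ for a constant $\eta>0$, then $\mathsf{NP}\subseteq\mathsf{P/poly}$.
\item[(2)] If $\min\{n_1,m\}\ge k\log^{4a}k$ and $\varepsilon\le\mathcal E(\sigma)/\log^{4a}k$, then 3SAT with $s$ clauses has circuits of size $2^{O(\sqrt s)}$. In particular, nonuniform ETH fails.
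\end{itemize}
\end{corollary}

\begin{proof}
Given $s$, choose $k$ to be a sufficiently large fixed power of $s$ in case (1), and $k=\lceil e^{\sqrt s}\rceil$ in case (2). For large $s$, Theorem~\ref{thm:lower} applies and $\varepsilon\le\mathcal E(\sigma)/(2Q)$.

Draw $(G,A)$ conditioned on having an estimator. This multiplies the failure probability of the reduction by at most a constant. Comparing the estimate with $\tau^*$ therefore decides each fixed formula correctly with probability $1-o(1)$.

There are $2^{O(s\log s)}$ formulas. By a Chernoff bound, some fixed choice of $O(s\log s)$ draws of the network and the coins has a majority vote that is correct on all of them. Hard-wire these draws, to the precision of Remark~\ref{rem:bits}, together with their estimators. The result is a circuit for 3SAT of size $k^{O(1)}$. The last assertion of (2) follows from the sparsification lemma~\cite{ipz}.
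\end{proof}

Corollaries~\ref{cor:upper} and~\ref{cor:hard} together establish the law \eqref{eq:law}. They also settle the status of the unrestricted oracle of~\cite{hegde} for these networks. Since $\Range(G)$ is a cone, calling an $\varepsilon$-approximate oracle on $ty$ and dividing the result by $t$ projects $y$ with error $\varepsilon/t^2$. Take $t=k$ and $\sigma=1$. A polynomial-time oracle with \emph{any} constant $\varepsilon$, for any constant fraction of the networks, would then have the consequences listed in Corollary~\ref{cor:hard}.

\section{DISCUSSION}

Our results describe the projection landscape of a random network at two scales. For targets near the range, gradient descent converges linearly to a ball of radius roughly $\sigma^2+\sigma\sqrt{k/n_1}$ around the global minimizer. Inside that ball, the landscape can encode an arbitrary instance of an NP-complete problem. As the target approaches the range, the ball shrinks but remains hard to search.

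The lower bound concerns optimization accuracy for worst-case targets. It is compatible with efficient recovery of a planted signal up to the noise level, and with the conditional guarantees of~\cite{hegde}. Its consequence for such guarantees is that an efficient implementation must use information about the targets that actually arise. Corollary~\ref{cor:upper} supplies one for targets close to the range.

Several questions remain. We have fixed the depth and assumed that the first layer is the narrowest. Our hardness result needs $n_1/k$ to be at least polylogarithmic, so it does not cover constant expansion. The upper and lower bounds differ by a large power of $\log k$; in particular, they do not decide whether every constant error is attainable for bounded targets. Finally, it would be useful to find the analogue of \eqref{eq:law} when the residual is random noise, for which higher accuracy may be possible.

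\begin{thebibliography}{99}\small

\bibitem{bora} A. Bora, A. Jalal, E. Price, and A. Dimakis. Compressed sensing using generative models. In \emph{ICML}, 2017.

\bibitem{hegde} C. Hegde. Algorithmic aspects of inverse problems using generative models. arXiv:1810.03587, 2018.

\bibitem{hv} P. Hand and V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. In \emph{COLT}, 2018.

\bibitem{heckel} R. Heckel, W. Huang, P. Hand, and V. Voroninski. Rate-optimal denoising with deep neural networks. \emph{Information and Inference}, 2021.

\bibitem{shah} V. Shah and C. Hegde. Solving linear inverse problems using GAN priors: An algorithm with provable guarantees. arXiv:1802.08406, 2018.

\bibitem{shah21} V. Shah, R. Hyder, M. S. Asif, and C. Hegde. Provably convergent algorithms for solving inverse problems using generative models. arXiv:2105.06371, 2021.

\bibitem{liuhan} Z. Liu and J. Han. Projected gradient descent algorithms for solving nonlinear inverse problems with generative priors. arXiv:2209.10093, 2022.

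\bibitem{raj} A. Raj, Y. Li, and Y. Bresler. GAN-based projector for faster recovery with convergence guarantees in linear inverse problems. arXiv:1902.09698, 2019.

\bibitem{huang} W. Huang, P. Hand, R. Heckel, and V. Voroninski. A provably convergent scheme for compressive sensing under random generative priors. \emph{J. Fourier Anal. Appl.}, 2021.

\bibitem{drz} C. Daskalakis, D. Rohatgi, and M. Zampetakis. Constant-expansion suffices for compressed sensing with generative priors. In \emph{NeurIPS}, 2020.

\bibitem{plugin} B. Joshi, X. Li, Y. Plan, and \"O. Y{\i}lmaz. PLUGIn: A simple algorithm for inverting generative models with recovery guarantees. In \emph{NeurIPS}, 2021.

\bibitem{cocola} J. Cocola. Signal recovery with non-expansive generative network priors. arXiv:2204.13599, 2022.

\bibitem{alm} S. Arora, Y. Liang, and T. Ma. Why are deep nets reversible: A simple theory, with implications for training. arXiv:1511.05653, 2015.

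\bibitem{lei} Q. Lei, A. Jalal, I. Dhillon, and A. Dimakis. Inverting deep generative models, one layer at a time. In \emph{NeurIPS}, 2019.

\bibitem{wurm} A. Wurm. Security properties of neural networks as decision problems. arXiv:2609.39768, 2026.

\bibitem{brucknaor} J. Bruck and M. Naor. The hardness of decoding linear codes with preprocessing. \emph{IEEE Trans. Inform. Theory}, 1990.

\bibitem{feigejozeph} U. Feige and S. Jozeph. Universal factor graphs. In \emph{ICALP}, 2012.

\bibitem{dfs} A. Daniely, R. Frostig, and Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. In \emph{NeurIPS}, 2016.

\bibitem{bbh} M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. In \emph{COLT}, 2018.

\bibitem{soltanolkotabi} M. Soltanolkotabi. Learning ReLUs via gradient descent. In \emph{NeurIPS}, 2017.

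\bibitem{dgkks} I. Diakonikolas, S. Goel, S. Karmalkar, A. Klivans, and M. Soltanolkotabi. Approximation schemes for ReLU regression. In \emph{COLT}, 2020.

\bibitem{gkmr} S. Goel, A. Klivans, P. Manurangsi, and D. Reichman. Tight hardness results for training depth-2 ReLU networks. In \emph{ITCS}, 2021.

\bibitem{gkk} S. Goel, S. Karmalkar, and A. Klivans. Time/accuracy tradeoffs for learning a ReLU with respect to Gaussian marginals. In \emph{NeurIPS}, 2019.

\bibitem{dkr} I. Diakonikolas, D. Kane, and L. Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. In \emph{ICML}, 2023.

\bibitem{ds} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, 2001.

\bibitem{bbl} S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 2005.

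\bibitem{karp} R. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, 1972.

\bibitem{gjs} M. Garey, D. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoret. Comput. Sci.}, 1976.

\bibitem{ms} T. Motzkin and E. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.}, 1965.

\bibitem{lt} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{ipz} R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.}, 2001.

\end{thebibliography}

\end{document}
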